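# A SHORT PROOF THAT THE IDEALIZED PENALTY FUNCTION IS EXACT

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCormick's idealized penalty function has the same local and global minimizers as the constrained problem, for every positive penalty parameter. A short proof is given, for a lower semicontinuous objective on any nonempty closed subset of $\mathbb R^n$. It rests on the fact that the points sharing a given nearest feasible point form an intersection of half-spaces. For $C^2$ equality constrained problems with independent constraint gradients, one Taylor expansion at a Lagrange point then replaces McCormick's Hessian calculations.

## 1. Introduction

In [4] McCormick introduced a penalty function which adds a multiple of the squared distance from the feasible set to the objective value at a nearest feasible point. Fletcher's function [2] approximates it. His main result, Theorems 1–3 of [4], is that for continuous data this function neither creates nor loses local or global minimizers. Galvan, Sciandrone and Lucidi [3] proved the analogous result for the unsquared distance and convex sets, and Norkin [5] extended it to closed sets and lower semicontinuous objectives.

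Both proofs for nonconvex sets first show that the nearest point becomes unique along a segment leading to the feasible set. McCormick uses two norm estimates and the equality case of the triangle inequality. Norkin uses the law of cosines and a case distinction on an angle, and for the converse he invokes upper semicontinuity of the projection.

The proof in Section 2 needs no uniqueness lemma, no sequences and no semicontinuity theorem, and it treats local and global minimizers together. The theorem is elementary, and the gain lies in removing these steps. Sections 3 and 4 shorten the proofs of Theorems 4, 7 and 8 of [4].

## 2. Movement of a Point Within Its Cell

Let $R\subset\mathbb R^n$ be nonempty and closed, and let $f:R\to\mathbb R$ be lower semicontinuous. The problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in R. \tag{1}$$

This includes the setting of [4], where $R=\{x\mid h(x)=0\}$ and $f,h$ are continuous.

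The points of $R$ nearest to $x$ in the Euclidean norm form a nonempty compact set. Let $\pi(x)$ be one of them at which $f$ is least. For $q>0$ the idealized penalty function is

$$E(x)=f(\pi(x))+q\|x-\pi(x)\|^2. \tag{2}$$

In particular, $E=f$ on $R$.

The *cell* of $y\in R$ is the set of points for which $y$ is a nearest feasible point:

$$V(y)=\{x\mid \|x-y\|^2\le\|x-z\|^2\ \text{ for all } z\in R\}.$$

It is convex, because $\|x\|^2$ cancels and leaves inequalities linear in $x$. When $R$ is the unit circle, for example, the cells are the closed rays from the origin. They overlap at the origin, where $E$ may be discontinuous, but this does not affect the argument.

**Theorem 1** (Theorems 1–3 of [4]). *Let $R$ be nonempty and closed, $f$ lower semicontinuous on $R$, and $q>0$. A point is a local (global) unconstrained minimizer of $E$ if and only if it is a local (global) minimizer for (1).*

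**Proof:** Let $\bar x$ be a local (global) minimizer of $E$, and put $y=\pi(\bar x)$. The cell $V(y)$ contains $\bar x$ and $y$, hence also $x=\bar x+t(y-\bar x)$ for $0<t<1$. Thus $y$ is among the nearest points from which $\pi(x)$ is chosen, and for small $t$,

$$f(y)+q\|\bar x-y\|^2=E(\bar x)\le E(x)\le f(y)+q(1-t)^2\|\bar x-y\|^2 .$$

This forces $\bar x=y\in R$. Since $E=f$ on $R$, the point $\bar x$ is a local (global) minimizer for (1).

Conversely, let $\bar x\in R$ minimize $f$ over the feasible points at distance less than $2r$ from it, where $r>0$, and $r=\infty$ in the global case. If $\|x-\bar x\|<r$, then $\|\pi(x)-x\|\le\|\bar x-x\|<r$. Hence $\|\pi(x)-\bar x\|<2r$, and

$$E(x)\ge f(\pi(x))\ge f(\bar x)=E(\bar x).\qquad\text{Q.E.D.}$$

Deleting the squares in (2) and in the proof gives Norkin's version [5, Theorem 2].

The ingredients are old. Moving toward $y$ is McCormick's idea, and his treatment of inequality constraints [4, Theorem 8] already uses an upper bound along that segment. Convexity of the cells goes back to Motzkin in the plane and was extended to inner product spaces by Phelps (see [6]). Doubling the radius is a standard estimate, used for instance in [7, Lemma 3.1]. What is done here is to let these last two facts replace the analysis of the projection.

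## 3. The Second Order Penalty Function (Equality Case)

Now let $R=\{x\mid h(x)=0\}$ be nonempty, where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$ are $C^2$. Where $h'(x)$ has full row rank, put $h'(x)^+=h'(x)^T[h'(x)h'(x)^T]^{-1}$ and

$$s=h'(x)^+h(x),\qquad u(x)^T=f'(x)h'(x)^+,\qquad W(x)=f''(x)-\sum_j u_j(x)h_j''(x).$$

McCormick's computable approximation to $E$, formula (21) of [4], is

$$M(x)=f(x)-f'(x)s+\tfrac12 s^TW(x)s+q\|s\|^2. \tag{3}$$

Omitting the term in $W$ gives Fletcher's function.

In [4] the Hessians of $E$ and $M$ are found by differentiating the projection and the multiplier estimate $u$. This can be avoided: to second order, each function is a Lagrangian evaluated after a step toward $R$, plus $q$ times the squared length of the step. The closest earlier work is Christianson's geometric penalty function [1], which needs no parameter adjustment and, as I recall it, also evaluates a Lagrangian after such a step. A related composition is used in [7].

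Besides Taylor's theorem, only the Lagrange multiplier rule is needed: if $y$ locally minimizes a $C^1$ function on $R$ and $h'(y)$ has full row rank, then the gradient of that function at $y$ lies in the row space of $h'(y)$.

Call $\bar x\in R$ a *regular Lagrange point* if $A=h'(\bar x)$ has full row rank and $f'(\bar x)=\bar u^TA$ for some $\bar u$. At such a point set

$$L=f-\bar u^Th,\qquad H=L''(\bar x),\qquad Q=A^+A,\qquad P=I-Q,\qquad K=PHP+2qQ.$$

The matrices $Q$ and $P$ project orthogonally onto the row space and the null space of $A$. The *second order sufficiency conditions* require $H$ to be positive definite on that null space. Since

$$v^TKv=(Pv)^TH(Pv)+2q\|Qv\|^2,$$

they hold exactly when $K$ is positive definite, whatever the value of $q>0$.

**Theorem 2.** *Let $f,h\in C^2$, let $q>0$, and let $\bar x$ be a regular Lagrange point. As $v\to0$, both $E(\bar x+v)$ and $M(\bar x+v)$ have the form*

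$$f(\bar x)+\tfrac12v^TKv+o(\|v\|^2). \tag{4}$$

**Proof:** Write $x=\bar x+v$. If

$$w=Qv+o(\|v\|), \tag{5}$$

then $x-w=\bar x+Pv+o(\|v\|)$. Since $L(\bar x)=f(\bar x)$ and $L'(\bar x)=0$, Taylor's theorem shows that $L(x-w)+q\|w\|^2$ has the form (4). This is applied to two choices of $w$.

For $M$, take $w=s$. It satisfies (5) because $h(x)=Av+o(\|v\|)$ and $h'(x)^+\to A^+$. From $h'(x)s=h(x)$ it follows that $L(x)-L'(x)s=f(x)-f'(x)s$. Hence, for some $\xi$ between $x$ and $x-s$,

$$L(x-s)=f(x)-f'(x)s+\tfrac12s^TL''(\xi)s .$$

As $u(x)\to\bar u$, both $W(x)$ and $L''(\xi)$ tend to $H$. Therefore $M(x)=L(x-s)+q\|s\|^2+o(\|v\|^2)$.

For $E$, take $w=x-\pi(x)$. Then $E(x)=L(x-w)+q\|w\|^2$ exactly, and $\|w\|\le\|v\|$. The equation

$$0=h(\bar x+v-w)=A(v-w)+o(\|v\|)$$

gives $Qw=Qv+o(\|v\|)$. For small $v$ the matrix $h'(\pi(x))$ has full row rank, and the multiplier rule for the squared distance from $x$ places $w$ in its row space. The orthogonal projector onto this space tends to $Q$, so $w=Qw+o(\|v\|)$. This gives (5). Q.E.D.

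The next two theorems follow. In [4] their rank hypothesis is printed for $f'(\bar x)$, but the proofs there use it for $h'(\bar x)$, as is done here.

**Theorem 3** (Theorem 4 of [4]). *Let $f,h\in C^2$, let $q>0$, and let $h'(\bar x)$ have full row rank. If $E$ is twice differentiable at $\bar x$, with $E'(\bar x)=0$ and $E''(\bar x)$ positive definite, then $\bar x$ is a regular Lagrange point satisfying the second order sufficiency conditions.*

**Proof:** The point $\bar x$ is a local minimizer of $E$. By Theorem 1 and the multiplier rule it is a regular Lagrange point. By (4), $K=E''(\bar x)$, which is positive definite. Q.E.D.

McCormick's assumption that the projection is unique and continuously differentiable near $\bar x$ was not needed.

**Theorem 4** (Theorem 7 of [4]). *Let $f,h\in C^2$, and let $\bar x$ be a regular Lagrange point satisfying the second order sufficiency conditions. Then $\bar x$ is a strict local minimizer of $M$ for every $q>0$. If $f,h\in C^3$, it is also isolated in McCormick's sense: $M'(\bar x)=0$ and $M''(\bar x)$ is positive definite.*

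**Proof:** Since $K$ is positive definite, (4) gives the first assertion. It gives the second once $M''(\bar x)$ is known to exist.

For $C^3$ data, $s$ is $C^2$ and $W$ is $C^1$ near $\bar x$. So $M$ is a $C^2$ function plus a sum of products $ab$, where $a=\frac12W_{ij}$ is $C^1$, and $b=s_is_j$ is $C^2$ and $O(\|x-\bar x\|^2)$. In $(ab)'=ab'+ba'$, the first term is $C^1$ and the second is $O(\|x-\bar x\|^2)$. Both are differentiable at $\bar x$. Q.E.D.

## 4. Problems With Inequality Constraints

Let $R=\{x\mid g_i(x)\ge0,\ i=1,\dots,m\}$ be nonempty, with $f$ and the $g_i$ continuous, and fix $\tau>0$. For $J\subset\{1,\dots,m\}$ put

$$S_J=\{y\in R\mid g_i(y)=0\text{ for all } i\in J\}.$$

When $S_J$ is nonempty, let $E_J$ be the function (2) formed with $S_J$ in place of $R$. Call $J$ *admissible at $x$* if $S_J$ is nonempty and $g_i(x)<\tau$ for all $i\in J$. The empty index set is always admissible. McCormick's penalty function for this problem, formula (31) of [4], is

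$$\hat E(x)=\min\{E_J(x)\mid J\text{ admissible at }x\}.$$

Because Theorem 1 applies to each nonempty $S_J$, the geometric argument need not be repeated.

**Theorem 5** (Theorem 8 of [4]). *Let $f$ and the $g_i$ be continuous, $R$ nonempty, and $q,\tau>0$. Every local unconstrained minimizer $\bar x$ of $\hat E$ is a local minimizer of $f$ on $R$.*

**Proof:** Let $J$ attain the minimum defining $\hat E(\bar x)$. By continuity $J$ is admissible at all $x$ near $\bar x$, and there

$$E_J(x)\ge\hat E(x)\ge\hat E(\bar x)=E_J(\bar x).$$

Theorem 1 gives $\bar x\in S_J\subset R$, so $\hat E(\bar x)=f(\bar x)$. For feasible $x$ near $\bar x$, it follows that $f(x)=E_\emptyset(x)\ge\hat E(x)\ge f(\bar x)$. Q.E.D.
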